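\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{mydef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\true}{\mathsf{T}}
\newcommand{\false}{\mathsf{F}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\Fwd}{\mathit{Fwd}}
\newcommand{\Bwd}{\mathit{Bwd}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\src}{\mathit{src}}
\newcommand{\snk}{\mathit{snk}}
\newcommand{\eps}{\varepsilon}

\title{Checking a whole development of an\\
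Incomplete B\"uchi Automaton in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A system designed top-down is incomplete during most of its development, and its requirements should be checked whenever a missing part is supplied.
Menghi, Spoletini and Ghezzi~\cite{msg,msgfm} represent such a system by an Incomplete B\"uchi Automaton (IBA), whose missing parts are black box states, and a development round by the replacement of one box.
Their main result~\cite[Theorems~5.1 and~5.2]{msg} is that a replacement can be checked against a constraint computed for its box, without consulting the rest of the model.
The constraint, however, is valid for one round only.
The next one is again computed from the whole intersection of the model and the claim, by a cubic algorithm.
A development made of many small replacements can thus take quadratic time or more, both with this method and when every model is checked from scratch.

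This report shows that all the rounds together can be checked in almost the time of a single check.
Let $\A$ be a B\"uchi automaton for the negation of the claim, $\M_0$ the initial IBA, $\R_1,\dots,\R_r$ the replacements, and
\[
N=|\A|\cdot\bigl(|\M_0|+|\R_1|+\dots+|\R_r|\bigr).
\]
\emph{We give a deterministic algorithm which outputs the three-valued result of each round before it sees the next replacement, in total time $N^{1+o(1)}$} (Theorems~\ref{th:maincorrect} and~\ref{th:main}).
The replacements may concern any boxes in any order, contain further boxes, and have any number of incoming and outgoing transitions.
The bound is amortized over the rounds, and it assumes that replacements are never withdrawn.

We know of no earlier bound for arbitrary developments that is subquadratic in $N$.
The algorithms for hierarchical and recursive state machines~\cite{ay,rsm} are static, and their cost grows with the number of entries and exits of a component.
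The dynamic algorithms of~\cite{cipg} need constant treewidth.
The maintenance of an accepting run in a changing graph was studied in~\cite{pc}.
The closest results maintain strongly connected components in near-linear or almost-linear time, under edge insertions only~\cite{inc} or edge deletions only~\cite{bpw,dec}.
The first of these suffices to detect that the claim has become violated.
To detect that it has become satisfied, one must follow a graph which both loses and gains vertices and edges.
Our main step is to extend the method of~\cite{dec} to such graphs.
We use two data structures from~\cite{inc,dec} as stated below, without reproving them.

Section~\ref{sec:model} recalls IBAs and their replacements.
Section~\ref{sec:intersection} describes how a replacement changes the intersection of the model and the claim.
Section~\ref{sec:over} shows how to maintain the cycles of this intersection.
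Section~\ref{sec:development} presents the development checking procedure and proves the main result.
Finally, Section~\ref{sec:tentative} considers replacements which are tried without being kept.

\section{Modeling and refining Incomplete B\"uchi Automata}
\label{sec:model}

Section~\ref{sec:iba} recalls the models and their semantics, and Section~\ref{sec:repl} their refinement.
The definitions follow~\cite{msg}, over a fixed finite alphabet $\Sigma$.
Running times refer to a random access machine with words of logarithmic length.

\subsection{Modeling incomplete systems and claims}
\label{sec:iba}

\begin{mydef}[Incomplete B\"uchi Automaton]
An IBA is a tuple $\M=\langle Q,B,\Delta,Q^0,F\rangle$, where $Q$ is a finite set of states, $B,Q^0,F\subseteq Q$ are the sets of \emph{boxes}, of initial states and of accepting states, and $\Delta\subseteq Q\times\Sigma\times Q$ is the set of transitions.
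The states in $Q\setminus B$ are \emph{regular}.
The size of $\M$ is $|\M|=|Q|+|\Delta|$.
A B\"uchi automaton (BA) is an IBA without boxes.
\end{mydef}

\begin{mydef}[Run]
A triple $(q,a,q')$ is a \emph{move} of $\M$ if it belongs to $\Delta$ or if $q=q'\in B$.
A \emph{run} over a word $a_0a_1\dots\in\Sigma^\omega$ is a sequence of states $q_0q_1\dots$ such that $q_0\in Q^0$ and every $(q_i,a_i,q_{i+1})$ is a move.
It is \emph{accepting} if it visits $F$ infinitely often, and \emph{definitely accepting} if in addition all its states are regular.
\end{mydef}

Informally, a box may read any word before it is left.
The claim is given by a BA $\A$, with states $Q_\A\neq\emptyset$, transitions $\Delta_\A$, initial states $Q^0_\A$ and accepting states $F_\A$.
The words accepted by $\A$ are the \emph{violating} ones.
For an LTL claim $\phi$, this is the automaton of $\neg\phi$.

\begin{mydef}[Verdict]
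The verdict $\|\M\|$ is $\false$ if $\M$ has a definitely accepting run over some violating word.
It is $\true$ if $\M$ has no accepting run over any violating word.
Otherwise it is $?$.
\end{mydef}

For example, consider the message protocol used in~\cite{msg}.
A $start$ transition leads from the initial state to a box $send_1$, and a $fail$ transition leads from $send_1$ to a box $send_2$.
From either box, $ok$ leads to an accepting state with a $success$ loop.
From $send_2$, $fail$ leads to an accepting state with an $abort$ loop.
The claim is that every $send$ is eventually followed by a $success$.
The verdict is $?$.

\subsection{Replacements}
\label{sec:repl}

\begin{mydef}[Replacement]
\label{def:repl}
A replacement for a box $b$ of $\M$ is a triple $\R=\langle\T,\Delta^{in},\Delta^{out}\rangle$, where $\T$ is an IBA with a set $Q_\T$ of fresh states, and:
\begin{enumerate}
\item $\Delta^{in}$ consists of triples $(q,a,t)$ with $t\in Q_\T$, $q\neq b$ and $(q,a,b)\in\Delta$;
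\item $\Delta^{out}$ consists of triples $(t,a,q)$ with $t\in Q_\T$, $q\neq b$ and $(b,a,q)\in\Delta$;
\item every transition of $\M$ between $b$ and another state gives rise to at least one such triple;
\item $\T$ has initial states only if $b$ is initial, and accepting states only if $b$ is accepting.
\end{enumerate}
Its size is $|\R|=1+|\T|+|\Delta^{in}|+|\Delta^{out}|$.
The \emph{composition} $\M\Join\R$ is obtained from $\M$ by removing $b$ with its transitions, and adding $\T$, $\Delta^{in}$ and $\Delta^{out}$.
Its boxes, initial states and accepting states are inherited from $\M$ and $\T$.
\end{mydef}

The definition in~\cite{msg} has one more condition, on the loops at $b$, which we do not need.

\begin{mydef}[Development]
A development is an IBA $\M_0$ with a sequence $\R_1,\R_2,\dots$, where $\R_i$ is a replacement for a box of $\M_{i-1}$ and $\M_i=\M_{i-1}\Join\R_i$.
We write
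\[
N_r=|\A|\cdot\Bigl(|\M_0|+\sum_{i=1}^{r}|\R_i|\Bigr).
\]
\end{mydef}

In the example, replace a box by two regular states joined by a $send$ transition, the first receiving the incoming transitions and the second the outgoing ones.
If this is done to only one of the boxes, the verdict remains $?$.
If it is done to both, the verdict is $\false$.
Thus, the constraint computed for $send_2$ in $\M_0$ cannot be used once $send_1$ has been replaced.

\section{Refining the intersection}
\label{sec:intersection}

This section reduces the verdict to the existence of certain paths in two graphs, and describes the effect of a replacement on these graphs.
Unless stated otherwise, graphs are finite and directed, and may have loops.
Every vertex is reachable from itself.
An edge is \emph{cyclic} if it lies on a directed cycle or, equivalently, on a closed walk.

\subsection{The intersection graph}

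\begin{mydef}[Intersection graph]
\label{def:int}
The graph $\I(\M)$ has vertex set $Q\times Q_\A\times\{0,1\}$.
It has an edge from $\langle q,p,x\rangle$ to $\langle q',p',y\rangle$ if, for some letter $a$, the triple $(q,a,q')$ is a move of $\M$ and $(p,a,p')\in\Delta_\A$, and one of the following holds:
\begin{enumerate}
\item $x=y$;
\item $x=0$, $y=1$ and $q\in F$;
\item $x=1$, $y=0$ and $p\in F_\A$. In this case the edge is \emph{marked}.
\end{enumerate}
The vertices in $Q^0\times Q^0_\A\times\{0\}$ are \emph{initial}.
A vertex is \emph{regular} if its first component is regular, and $\I_c(\M)$ is the subgraph induced by the regular vertices.
An \emph{accepting path} is an infinite path which traverses marked edges infinitely often.
\end{mydef}

Informally, $\I(\M)$ is an over approximation of the violating behaviors of the final system, and $\I_c(\M)$ an under approximation.
Unlike the counter in the intersection automaton of~\cite{msg}, the counter $x$ is never forced to change.
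This is needed in Lemma~\ref{lem:step}, because an accepting box may be replaced by states which are not accepting.

\begin{lemma}[Verdict and accepting paths]
\label{lem:verdict}
$\|\M\|=\false$ if and only if $\I_c(\M)$ has an accepting path from an initial vertex.
$\|\M\|=\true$ if and only if $\I(\M)$ has no accepting path from an initial vertex.
\end{lemma}

\begin{proof}
An accepting path from an initial vertex yields a word, and runs of $\M$ and $\A$ over that word.
Its counter changes infinitely often in each direction, so both runs are accepting.
Conversely, take accepting runs of $\M$ and $\A$ over the same word.
Start with counter $0$ and change it whenever this is allowed.
The counter changes infinitely often, so the resulting path is accepting.
In both directions, the path lies in $\I_c(\M)$ exactly when the run of $\M$ has only regular states.
\end{proof}

Since the graphs are finite, an accepting path starts at a vertex if and only if that vertex reaches the tail of a marked cyclic edge.

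\subsection{Refining graphs}

\begin{mydef}[Graph refinement]
\label{def:graphref}
A graph $G'$ \emph{refines} a graph $G$ through a map $h:V(G')\to V(G)$ if $h$ fixes every vertex common to the two graphs, and $(h(v),h(w))$ is an edge of $G$ for every edge $(v,w)$ of $G'$.
A \emph{refinement sequence} is a sequence $G_0,G_1,\dots$ in which each $G_i$, $i>0$, refines $G_{i-1}$ through some map $h_i$, and a deleted vertex never returns.
Its \emph{size} is the number of distinct vertices and edges which occur in it.
\end{mydef}

Step $i$ is presented by listing the \emph{deleted} and the \emph{new} vertices and edges.
The others are \emph{old}.
In step $0$ everything is new, and steps which change nothing are skipped.
Every new edge has a new endpoint, so a deleted edge never returns.
The maps $h_i$ are used only in the proofs.

Edge deletions are a special case of refinement.
A refinement step may also split a vertex, copy a subgraph, or expand a vertex with a loop into an arbitrary graph.

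\begin{lemma}[Replacements refine the intersection]
\label{lem:step}
Let $\R$ be a replacement for the box $b$ of $\M$, and let $\M'=\M\Join\R$.
\begin{enumerate}
\item $\I(\M')$ refines $\I(\M)$ through a map $h$ which sends marked edges to marked edges and initial vertices to initial vertices.
\item The two graphs agree on the vertices whose first component is in $Q\setminus\{b\}$. In particular, $\I_c(\M)$ is an induced subgraph of $\I_c(\M')$.
\item The new vertices and edges can be listed, possibly with repetitions, in time $O(|\R|\cdot|\A|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h$ send the states of $\T$ to $b$ and fix the other states.
Then $h$ sends every move of $\M'$ to a move of $\M$ with the same letter.
For $\Delta^{in}$ and $\Delta^{out}$ this follows from Definition~\ref{def:repl}.
A move of $\T$ is sent to a triple $(b,a,b)$, which is a move because $b$ is a box.
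All other moves are fixed.
Moreover, $h$ sends initial states to initial states and accepting states to accepting states.
Setting $h\langle q,p,x\rangle=\langle h(q),p,x\rangle$ therefore proves statement~1.

Statement~2 holds because the states in $Q\setminus\{b\}$, their types, and the moves between them are unchanged.
For statement~3, there are $2|Q_\T||Q_\A|$ new vertices.
Every new edge comes from a transition of $\A$ paired with a transition or a box of $\R$, and each pair yields at most four edges.
\end{proof}

Thus, $\I(\M_0),\dots,\I(\M_r)$ is a refinement sequence of size $O(N_r)$.
It can be produced round by round in total time $O(N_r\log N_r)$: repetitions are removed with a search tree, and each deletion is charged to the creation of the deleted item.

\section{Maintaining the over approximation}
\label{sec:over}

Section~\ref{sec:ds} recalls a data structure for cuts.
Section~\ref{sec:cycles} uses it to maintain the cyclic edges of any refinement sequence.
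Section~\ref{sec:cleaning} applies the result to $\I(\M_i)$.

The method assigns slacks to the edges through vertex potentials, and decreases a barrier function by shifting the potentials along cuts.
It is the dual interior point method of van den Brand et al., who apply it to strongly connected components under edge deletions~\cite[Section~6.3]{dec}.
Their data structure has since been used in~\cite{li,cui}, among others.
What is new here is the treatment of inserted vertices and edges, which rests on invariant (I2) below.

\subsection{The cut data structure}
\label{sec:ds}

In an undirected graph with capacities $u$, let $u(\partial S)$ be the total capacity of the edges with exactly one endpoint in $S$.
For a vector $g$ indexed by the vertices, let $g(S)=\sum_{v\in S}g(v)$.
We use the following form of~\cite[Definition~5.2 and Theorem~5.4]{dec}; see also~\cite[Section~2.1]{li}.

\begin{theorem}[Min-ratio cut data structure~\cite{dec}]
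\label{th:ds}
Consider a connected undirected graph on a fixed vertex set $V$ which never has more than $m$ edges.
It has capacities $u(e)\in[1,U]$ and a gradient $g\in[-U,U]^V$ with $g(V)=0$, where $U=m^{O(1)}$.
There are $\alpha,\beta=m^{o(1)}$, both at least $1$, and a deterministic data structure $\D$ which, given a threshold $0<\eps<1$, stores a potential $z\in\mathbb{R}^V$, initially zero, and behaves as follows.
\begin{enumerate}
\item Its operations include inserting or deleting an edge, adding a number to one entry of $g$ while subtracting it from another, and reading an entry of $z$.
\item Whenever $g\neq0$, it offers a pair $(\gamma,\mu)$ with $\mu>0$ such that, for some implicit set $C\subseteq V$,
\[
\gamma=g(C),\qquad u(\partial C)\le\mu,\qquad
\frac{\gamma}{\mu}\le\frac1\alpha\,\min_{\emptyset\neq S\subsetneq V}\frac{g(S)}{u(\partial S)}.
\]
\item For $0<\eta\le1/\mu$, the operation $\textsc{Toggle}(\eta)$ adds $\eta$ to $z(v)$ for all $v\in C$. It returns a set containing every edge $e=\{v,w\}$ for which $u(e)(z(v)-z(w))$ has changed by at least $\eps$ since $e$ was inserted or last returned.
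\end{enumerate}
A sequence of $k$ operations, $t$ of which are toggles, returns at most $\beta t/\eps$ edges in total, and takes time at most $\beta(m+k+t/\eps)$.
\end{theorem}

\subsection{The cycle maintenance procedure}
\label{sec:cycles}

Let $G_0,G_1,\dots$ be a refinement sequence.
We first replace every edge by a path of three edges.
The maps $h_i$ extend to these paths, the size grows by a factor of at most five, and an edge is cyclic exactly when its three parts are.
Hence, we may assume that there are no loops and no pairs of opposite edges.
Let $n\geq4$ be a power of two, known in advance, which bounds the size of the resulting sequence.

The graph stored in $\D$ has $n$ vertices, which are assigned to the vertices of the sequence as these appear.
It also has an auxiliary vertex, permanently joined to each of them by an edge of capacity $1$.
Its other edges are the \emph{live} edges of the current graph $G_i$, with their directions ignored.
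Thus it is connected, and we take $m=2n$.
Let $\eps$ be the power of two with $1/(64\alpha)<\eps\le1/(32\alpha)$, and put
\[
\Lambda=n^3/\eps,\qquad \omega(s)=\frac1s+\frac1{s^2}.
\]

\begin{mydef}[Slacks, capacities and gradient]
Each live edge $e=(v,w)$ stores an offset $c(e)$ and a recorded slack $\hat s(e)$.
Its \emph{slack} and its capacity are
\[
s(e)=c(e)+\Lambda\bigl(z(v)-z(w)\bigr),\qquad u(e)=\bigl\lceil\Lambda\,\omega(\hat s(e))\bigr\rceil .
\]
The gradient $g(v)$ is the capacity of the live edges entering $v$ minus the capacity of the live edges leaving $v$.
\end{mydef}

Inserting or deleting a live edge in $\D$ is always accompanied by the corresponding change of $g$.
Informally, raising $z$ on a set increases the slack of the edges which leave it and decreases the slack of those which enter it.
An edge which is not cyclic can gain slack without limit, whereas a cyclic edge gains slack only at the expense of the rest of its cycle.

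\begin{algorithm}[t]
\caption{Maintains the cyclic edges through one step of a refinement sequence.}
\label{alg:cycles}
\begin{algorithmic}[1]
\Procedure{Update}{step $i$}
\State remove the deleted edges from the live edges and from $\D$; \label{l:del}
\For{each new edge $e$}
\State make $e$ live, choose $c(e)$ so that $s(e)=1$, and call \Call{Refresh}{$e$}; \label{l:new}
\EndFor
\While{$g\neq0$ and the offered pair satisfies $\gamma\le-16\eps\mu$} \label{l:test}
\State $\eta\gets$ the power of two with $\eps/2<\eta\mu\le\eps$;
\State $Y\gets$ \Call{Toggle}{$\eta$}; \label{l:toggle}
\State call \Call{Refresh}{$e$} for each live edge $e\in Y$; \label{l:refresh}
\EndWhile
\EndProcedure
\Procedure{Refresh}{$e$}
\State delete $e$ from $\D$, if it is present;
\If{$s(e)>n^2$}
\State remove $e$ from the live edges and report it as not cyclic; \label{l:kill}
\Else
\State $\hat s(e)\gets s(e)$; insert $e$ into $\D$ with its new capacity;
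\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cycles} is executed for $i=0,1,\dots$.
It gives slack $1$ to every new edge, whatever the potentials of its endpoints (Line~\ref{l:new}).
It then raises $z$ on sets whose outgoing capacity sufficiently exceeds their incoming capacity (Lines~\ref{l:test}--\ref{l:toggle}).
The edges whose slack has changed noticeably receive a new capacity (Line~\ref{l:refresh}), or are discarded if their slack is too large (Line~\ref{l:kill}).

We will show that the following invariants hold at every test of Line~\ref{l:test} in step $i$.
\begin{itemize}
\item[(I1)] Every cyclic edge of $G_i$ is live.
\item[(I2)] Every closed walk of length $\ell$ in $G_i$ has total slack at most $j\ell$, where $j\le n$ is the number of steps so far which had a new edge.
\item[(I3)] Every live edge satisfies $0<\hat s(e)\le n^2$ and $|s(e)-\hat s(e)|\le\eps\hat s(e)$.
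\end{itemize}
If $0<\hat s(e)\le n^2$, then $\Lambda\omega(\hat s(e))\ge n/\eps$, and therefore
\begin{equation}
\label{eq:cap}
n\le\frac{\Lambda}{\hat s(e)}\le\Lambda\omega(\hat s(e))\le u(e)\le(1+\eps)\Lambda\omega(\hat s(e)).
\end{equation}
Progress is measured by the barrier
\[
\Phi=\sum_{e\text{ live}}\psi(s(e)),\qquad
\psi(s)=\frac1s+\ln\frac{2n^2}{s},\qquad \psi'(s)=-\omega(s).
\]

\begin{lemma}[Effect of a toggle]
\label{lem:toggle}
Suppose that \textup{(I3)} holds and the loop is entered.
Then Line~\ref{l:toggle}:
\begin{enumerate}
\item preserves the total slack of every closed walk of live edges;
\item leaves $|s(e)-\hat s(e)|\le2\eps\hat s(e)$ for every live edge $e$;
\item decreases $\Phi$ by at least $5\eps^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The toggle adds $\Lambda\eta$ to the slack of each live edge leaving $C$, subtracts $\Lambda\eta$ from the slack of each live edge entering $C$, and changes no other slack.
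A closed walk enters $C$ as often as it leaves it, which proves statement~1.
If $e$ enters or leaves $C$, then $u(e)\le\mu$, and~\eqref{eq:cap} gives
\[
\Lambda\eta\le\hat s(e)\,u(e)\,\eta\le\hat s(e)\,\mu\eta\le\eps\hat s(e).
\]
Together with (I3), this proves statement~2.

By the mean value theorem, the term of such an edge in $\Phi$ decreases (if $e$ leaves $C$) or increases (if $e$ enters $C$) by $\Lambda\eta\,\omega(\xi_e)$, for some $\xi_e$ with $|\xi_e-\hat s(e)|\le2\eps\hat s(e)$.
The ratio $\omega(\xi_e)/\omega(\hat s(e))$ lies between $(1+2\eps)^{-2}$ and $(1-2\eps)^{-2}$.
Using~\eqref{eq:cap} and $\eps\le1/32$, we obtain
\[
(1-5\eps)\,u(e)\le\Lambda\omega(\xi_e)\le(1+5\eps)\,u(e).
\]
Let $u_{in}$ and $u_{out}$ be the total capacities of the live edges entering and leaving $C$.
Then $u_{in}-u_{out}=g(C)=\gamma$ and $u_{in}+u_{out}\le\mu$.
Hence, the change of $\Phi$ is at most
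\[
\eta\bigl((1+5\eps)u_{in}-(1-5\eps)u_{out}\bigr)
\le\eta(\gamma+5\eps\mu)\le-11\eps\eta\mu\le-5\eps^2.\qedhere
\]
\end{proof}

\begin{lemma}[Invariants]
\label{lem:inv}
\textup{(I1)}, \textup{(I2)} and \textup{(I3)} hold at every test of Line~\ref{l:test}.
\end{lemma}

\begin{proof}
The proof is by induction on the tests.

\emph{The first test of step $i$.}
Lines~\ref{l:del}--\ref{l:new} do not change $z$.
So the old live edges keep their slacks, and the new edges are live with $s(e)=\hat s(e)=1$.
This gives (I3), and for $i=0$ it also gives (I1) and (I2).

Let $i>0$, and let $W$ be a closed walk of length $\ell$ in $G_i$.
Its image $h_i(W)$ is a closed walk of length $\ell$ in $G_{i-1}$.
At the end of step $i-1$, every edge of $h_i(W)$ was live and had positive slack, by (I1) and (I3).
An old edge of $W$ equals its image, so it is live and has the slack of its image.
A new edge of $W$ is live and has slack $1$, which is less than the slack of its image plus $1$.
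Thus all the edges of $W$ are live, which is (I1).
Furthermore, the total slack of $W$ exceeds the previous total slack of $h_i(W)$ by at most $\ell$, and the two are equal if the step has no new edge.
This proves (I2).

\emph{One iteration of the loop.}
By Lemma~\ref{lem:toggle}, the toggle preserves (I1) and (I2), and it leaves all slacks positive.
A cyclic edge lies on a cycle of length at most $n$, so by (I2) its slack is at most $n^2$.
Therefore Line~\ref{l:kill} removes no cyclic edge.
Since \textsc{Refresh} changes no slack, (I1) and (I2) hold at the next test.

A refreshed edge which remains live satisfies (I3).
Any other live edge $e=(v,w)$ has not been returned since its last insertion into $\D$, at which time its slack was $\hat s(e)$.
By Theorem~\ref{th:ds}, $z(v)-z(w)$ has since changed by less than $\eps/u(e)$.
Hence $|s(e)-\hat s(e)|<\Lambda\eps/u(e)\le\eps\hat s(e)$ by~\eqref{eq:cap}.
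\end{proof}

\begin{theorem}[Cycle maintenance correctness]
\label{th:cyccorrect}
When Algorithm~\ref{alg:cycles} ends step $i$, an edge of $G_i$ is cyclic if and only if it is live.
\end{theorem}

\begin{proof}
($\Rightarrow$) This is (I1).

($\Leftarrow$) Suppose that $(v,w)$ is live and not cyclic.
Let $S$ be the set of vertices which reach $v$ along live edges.
Then $v\in S$, $w\notin S$, and no live edge enters $S$.
Let $u_S$ be the total capacity of the live edges leaving $S$.
By~\eqref{eq:cap}, $u_S\ge n\ge|S|$.
We have $g(S)=-u_S$, so $g\neq0$.
Counting the auxiliary edges, $u(\partial S)=u_S+|S|\le2u_S$.
The offered pair thus satisfies $\gamma/\mu\le-1/(2\alpha)\le-16\eps$, and the loop does not end.
\end{proof}

\begin{theorem}[Cycle maintenance complexity]
\label{th:cyctime}
On a refinement sequence of size at most $n$, Algorithm~\ref{alg:cycles} ends every step, and it takes total time $n^{1+o(1)}$.
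\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:toggle} and~\ref{lem:inv}, the slack of a live edge always lies in $(0,2n^2]$.
So every term of $\Phi$ is nonnegative, and removing an edge does not increase $\Phi$.
Each new edge adds $\psi(1)=1+\ln(2n^2)$.
The total increase of $\Phi$, which starts from zero, is thus at most $n\psi(1)$.
By Lemma~\ref{lem:toggle}, the number $t$ of toggles in all the steps satisfies
\[
t\le\frac{n\psi(1)}{5\eps^2}=O(\alpha^2n\log n).
\]
There are at most $n+\beta t/\eps=n^{1+o(1)}$ calls to \textsc{Refresh}, and each uses a constant number of operations of $\D$.
Theorem~\ref{th:ds} gives the time bound, provided that the numbers involved stay small.

At all times, $1/s(e)\le\Phi\le n\psi(1)$ for each live edge.
Hence, the capacities and the gradient are integers bounded by a fixed polynomial $U$ in $n$.
When the loop is entered, $g(C)=\gamma<0$, so $C$ is neither empty nor the whole vertex set.
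This gives $1\le u(\partial C)\le\mu\le|\gamma|/(16\eps)=n^{O(1)}$.
Every $\eta$ is therefore a power of two between $n^{-O(1)}$ and $1$.
As $\Lambda$ is a power of two and $t=n^{O(1)}$, all potentials, offsets and slacks are represented exactly with $O(\log n)$ bits.
\end{proof}

\subsection{Intersection cleaning}
\label{sec:cleaning}

We say that a set is \emph{maintained} if all its changes are listed after each step.
The next lemma uses the reduction of reachability to cycles given in~\cite[Corollary~1.9]{dec}.

\begin{lemma}[Reachability under refinement]
\label{lem:reach}
Consider a refinement sequence of size at most $n$, together with sets $X_i\subseteq V(G_i)$ which are given through their changes and satisfy $h_i(X_i)\subseteq X_{i-1}$.
The set of vertices reachable from $X_i$, and the set of vertices which reach $X_i$, can be maintained deterministically in total time $n^{1+o(1)}$.
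\end{lemma}

\begin{proof}
Add a permanent vertex $v^*$, an edge $(v^*,x)$ for each $x\in X_i$, and an edge $(v,v^*)$ for each vertex $v$ of $G_i$.
Put $h_i(v^*)=v^*$.
Since $h_i(X_i)\subseteq X_{i-1}$, this is a refinement sequence, of size at most $3n+1$.
The edge $(v,v^*)$ is cyclic if and only if $v^*$ reaches $v$, that is, if and only if $X_i$ reaches $v$ in $G_i$.
Theorems~\ref{th:cyccorrect} and~\ref{th:cyctime} give the first set.
For the second, reverse all the edges of each $G_i$.
\end{proof}

\begin{mydef}[Cleaned intersection]
$\Cl(\M)$ is the set of vertices of $\I(\M)$ which lie on an accepting path from an initial vertex.
\end{mydef}

\begin{theorem}[Intersection cleaning complexity]
\label{th:clean}
Given a bound $N\ge N_r$, the sets $\Cl(\M_0),\dots,\Cl(\M_r)$ of a development can be maintained deterministically in total time $N^{1+o(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, Algorithm~\ref{alg:cycles} can be run on the graphs $\I(\M_i)$.
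With one counter per vertex, we maintain the set $Z_i$ of tails of marked cyclic edges.
The map $h_i$ sends closed walks to closed walks and marked edges to marked edges, so $h_i(Z_i)\subseteq Z_{i-1}$.
It also sends initial vertices to initial vertices.
By Lemma~\ref{lem:reach}, we can maintain the vertices which reach $Z_i$ and the vertices reachable from an initial vertex.
The intersection of these two sets is $\Cl(\M_i)$.
\end{proof}

\section{Development checking}
\label{sec:development}

Section~\ref{sec:under} treats the under approximation, for which a known algorithm is sufficient.
Section~\ref{sec:procedure} combines the two approximations.

\subsection{Maintaining the under approximation}
\label{sec:under}

\begin{theorem}[Incremental components~{\cite[Theorem~1.8]{inc}}]
\label{th:inc}
There is a deterministic algorithm which explicitly maintains the strongly connected components of a directed graph under edge insertions in total time $m^{1+o(1)}$, where $m$ bounds the final size of the graph.
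\end{theorem}

\begin{mydef}[The sets $\Fwd$ and $\Bwd$]
$\Fwd(\M)$ is the set of vertices of $\I_c(\M)$ which are reachable in $\I_c(\M)$ from an initial vertex.
$\Bwd(\M)$ is the set of vertices at which an accepting path of $\I_c(\M)$ starts.
\end{mydef}

\begin{lemma}[Under approximation complexity]
\label{lem:under}
Given a bound $N\ge N_r$, the sets $\Fwd(\M_i)$ and $\Bwd(\M_i)$, for $i\le r$, can be maintained deterministically in total time $N^{1+o(1)}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}, the graph $\I_c(\M_i)$ only grows.
Replace each edge by a path of three edges and apply Theorem~\ref{th:inc}, taking new vertices from a pool of $O(N)$ isolated ones.
An edge becomes cyclic exactly when the first inner vertex of its path ceases to be alone in its component.
This maintains the growing set of tails of marked cyclic edges of $\I_c(\M_i)$.

$\Bwd$ is the set of vertices which reach these tails, and $\Fwd$ is the set of vertices reachable from the initial ones.
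Each is maintained by a graph search which is resumed when a starting vertex or an edge is added.
An edge is examined when it is inserted, and when one of its endpoints joins the set.
The searches thus take time $O(N)$ in total.
\end{proof}

\subsection{The model checking procedure}
\label{sec:procedure}

Algorithm~\ref{alg:main} updates the intersection graph (Line~\ref{l:int}) and the two approximations (Lines~\ref{l:over} and~\ref{l:under}).
It then reads the verdict from the sizes of $\Fwd\cap\Bwd$ and $\Cl$, which are kept in two counters.

\begin{algorithm}[ht]
\caption{Checks every round of a development.}
\label{alg:main}
\begin{algorithmic}[1]
\Procedure{DevelopmentChecking}{$\A$}
\For{$i=0,1,\dots$}
\State read $\M_0$ if $i=0$, and $\R_i$ otherwise; list the changes of $\I$; \label{l:int}
\State update $\Cl$ (Theorem~\ref{th:clean}); \label{l:over}
\State update $\Fwd$ and $\Bwd$ (Lemma~\ref{lem:under}); \label{l:under}
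\If{$\Fwd\cap\Bwd\neq\emptyset$} output $\false$;
\ElsIf{$\Cl=\emptyset$} output $\true$;
\Else\ output $?$;
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Development checking correctness]
\label{th:maincorrect}
For every BA $\A$, every development and every $i$, Algorithm~\ref{alg:main} outputs $\|\M_i\|$ before it reads $\R_{i+1}$.
\end{theorem}

\begin{proof}
$\Fwd(\M_i)\cap\Bwd(\M_i)$ is nonempty exactly when $\I_c(\M_i)$ has an accepting path from an initial vertex.
$\Cl(\M_i)$ is empty exactly when $\I(\M_i)$ has no such path.
The statement follows from Lemma~\ref{lem:verdict}.
\end{proof}

\begin{theorem}[Development checking complexity]
\label{th:main}
Algorithm~\ref{alg:main} has a deterministic implementation which, for every development and every $r$, completes rounds $0,\dots,r$ in total time
\[
N_r^{\,1+o(1)},\qquad\text{where }N_r=|\A|\cdot\Bigl(|\M_0|+\sum_{i=1}^r|\R_i|\Bigr).
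\]
Neither $r$ nor $N_r$ needs to be known in advance.
Within the same bound, it maintains the sets $\Cl(\M_i)$, $\Fwd(\M_i)$ and $\Bwd(\M_i)$.
\end{theorem}

\begin{proof}
If a bound $N\ge N_r$ is known, the time is $N^{1+o(1)}$ by Lemma~\ref{lem:step}, Theorem~\ref{th:clean} and Lemma~\ref{lem:under}.
Otherwise, in round $i$ let $N$ be the least power of two with $N\ge N_i$.
Whenever this value changes, build the data structures again and replay the earlier rounds without output.
The maintained sets depend only on the development, so the replay restores them.
The values of $N$ used up to round $r$ are distinct powers of two, each at most $2N_r$.
The total time is therefore $N_r^{1+o(1)}$.
\end{proof}

Since the algorithm is deterministic, each replacement may depend on all the earlier outputs.
For a fixed claim, $N_r$ is proportional to the size of the input.
For example, a development with $r$ replacements of constant size, starting from a model of size $O(r)$, is checked in time $r^{1+o(1)}$.
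Checking every model separately takes time $\Theta(r^2)$ when the models have size $\Theta(r)$.

The maintained sets also provide part of the constraints of~\cite{msg}, for all the boxes at once.
The vertices of $\Cl$ with first component $b$, and their edges within $\Cl$, correspond to the automaton of the sub-properties of $b$ and to its incoming and outgoing transitions.
The sets $\Fwd$ and $\Bwd$ correspond to the sets $G$ and $R$ of the sub-property for definite violations.
The remaining parts, in particular the reachability relation $K$, are not maintained.
Section~\ref{sec:cost} gives a reason.

\section{Checking tentative replacements}
\label{sec:tentative}

A developer may wish to try several replacements for one box before keeping any.
Theorem~\ref{th:main} does not cover this use, and a constraint remains the appropriate tool.
Section~\ref{sec:oneshot} reduces the cost of checking against a constraint.
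Section~\ref{sec:cost} examines the cost of offering such checks for every box.

\subsection{Replacement checking}
\label{sec:oneshot}

In the bound of~\cite[Theorem~5.2]{msg}, the size of the reachability relation is multiplied by $|\Delta^{in}|\cdot|\Delta^{out}|$.
This factor disappears if the relation is kept between vertices outside the box.
The construction is a simple use of summary edges, as in~\cite{ay,rsm}, together with the two auxiliary states of~\cite{msg}.

Fix $\M$ and a box $b$.
Let $\J$ be the subgraph of $\I(\M)$ induced by the vertices whose first component is not $b$.
Let $\In$ be the set of tails of the edges of $\I(\M)$ which leave $\J$, and $\Out$ the set of heads of those which enter $\J$.

\begin{mydef}[Constraint]
For $H\in\{\I_c(\M),\J\}$, the graph $\Sm(H)$ consists of the vertices of $H$ in $\In\cup\Out$, two further vertices $\src$ and $\snk$, a marked loop at $\snk$, and the following edges:
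\begin{enumerate}
\item $(\src,v)$, if $v\in\In$ is reachable in $H$ from an initial vertex;
\item $(v,\snk)$, if an accepting path of $H$ starts at $v\in\Out$;
\item $(\src,\snk)$, if an accepting path of $H$ starts at an initial vertex;
\item $(v,w)$, if $H$ has a nonempty path from $v\in\Out$ to $w\in\In$. This edge is marked if some such path, not necessarily simple, contains a marked edge.
\end{enumerate}
The constraint of $b$ is the pair $\langle\Sm(\I_c(\M)),\Sm(\J)\rangle$.
\end{mydef}

For a replacement $\R$ of $b$, let $\E$ consist of the new vertices of $\I(\M\Join\R)$ and the new edges with their endpoints.
Let $\E_c$ be its subgraph induced by the regular vertices.
Put $\mathcal{U}=\Sm(\I_c(\M))\cup\E_c$ and $\mathcal{O}=\Sm(\J)\cup\E$.
The initial vertices of these two graphs are $\src$ and the new initial vertices which they contain.

\begin{theorem}[Replacement checking correctness]
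$\|\M\Join\R\|=\false$ if and only if $\mathcal{U}$ has an accepting path from an initial vertex.
$\|\M\Join\R\|=\true$ if and only if $\mathcal{O}$ has no such path.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $\I(\M\Join\R)=\J\cup\E$.
Moreover, the old endpoint of a new edge, if there is one, lies in $\In$ when it is the tail and in $\Out$ when it is the head.
We show that $\J\cup\E$ has an accepting path from an initial vertex if and only if $\mathcal{O}$ has one.

($\Rightarrow$) If the path uses no edge of $\E$, then $\mathcal{O}$ contains $(\src,\snk)$.
Otherwise, cut the path at its edges in $\E$.
If it starts at an old vertex, replace the part before the first such edge, which may be empty, by an edge of type~1.
Replace every nonempty part between two consecutive such edges by an edge of type~4, which is marked if that part contains a marked edge.
If there is a last edge in $\E$, replace the part after it by an edge of type~2 and the loop at $\snk$.
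The resulting path is accepting.

($\Leftarrow$) Replace each edge of type~1 or~4 by a path which witnesses it, choosing one with a marked edge if the edge is marked.
If the path enters $\snk$, continue instead with the accepting path which witnesses the entering edge.

The same argument applies to $\I_c(\M\Join\R)=\I_c(\M)\cup\E_c$ and $\mathcal{U}$.
Lemma~\ref{lem:verdict} concludes the proof.
\end{proof}

\begin{theorem}[Replacement checking complexity]
\label{th:oneshot}
The constraint of $b$ can be computed in time $O((1+|\Out|)\cdot|\M|\cdot|\A|)$.
Each replacement $\R$ of $b$ can then be checked in worst-case time $O(|\R|\cdot|\A|+|\In|\cdot|\Out|)$.
\end{theorem}

\begin{proof}
The edges of types~1--3 are found in linear time from the strongly connected components of $H$~\cite{tarjan}.
The edges of type~4 are found by one search from each vertex of $\Out$, with an additional bit which records whether a marked edge has been traversed.
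By condition~3 of Definition~\ref{def:repl}, $|\In|+|\Out|=O(|\R|\cdot|\A|)$.
So $\mathcal{U}$ and $\mathcal{O}$ have size $O(|\R|\cdot|\A|+|\In|\cdot|\Out|)$, and the existence of an accepting path is decided in linear time.
\end{proof}

\subsection{The cost of constraint computation}
\label{sec:cost}

\begin{theorem}[Tentative replacements and cycle detection]
\label{th:lower}
Let $c\ge1$.
Suppose that an algorithm, given $\A$, $\M$ and one replacement $\R_b$ for each box $b$, computes all the verdicts $\|\M\Join\R_b\|$ in time $O(N^c)$, where $N=|\A|(|\M|+\sum_b|\R_b|)$.
Then, for every fixed $k\ge3$, a cycle of length $k$ in a directed graph with $m$ edges can be detected in time $O(m^c\log m)$.
This holds even if $\A$ and the replacements have one state, and every box has one incoming and one outgoing transition.
\end{theorem}

\begin{proof}
Assume that the graph has no isolated vertices.
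By color-coding~\cite{ayz}, for fixed $k$ one can construct in time $O(m\log m)$ a family of $O(\log m)$ colorings of the vertices with $1,\dots,k$ such that any $k$ vertices receive distinct colors in some member.
Compose these with all the permutations of the colors.
Then every cycle of length $k$ is colored $1,\dots,k$ in order by some member.

For each coloring, build an IBA $\M$ over one letter.
Its regular states are the vertices of the graph, and all of them are initial and accepting.
Every edge from a color $j<k$ to color $j+1$ becomes a transition.
Every edge $(v,w)$ from color $k$ to color $1$ becomes a box $b$, with transitions from $v$ to $b$ and from $b$ to $w$.
The replacement $\R_b$ is a single regular state with the same two transitions.
Let $\A$ accept the only infinite word, so that $N=O(m)$.

Then $\|\M\Join\R_b\|=\false$ if and only if the regular states of $\M\Join\R_b$ contain a cycle.
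Colors increase along the transitions between regular states of $\M$.
So such a cycle exists if and only if $(v,w)$ closes a cycle of length $k$ colored $1,\dots,k$ in order.
One call of the algorithm for each coloring decides the problem.
\end{proof}

On these instances, a check against a given constraint takes constant time by Theorem~\ref{th:oneshot}.
The reduction therefore applies to computing the constraints of all the boxes.
It also applies to any extension of Theorem~\ref{th:main} which allows the last replacement to be withdrawn.
In either case, an exponent $c<2$ would contradict the $k$-Cycle Hypothesis of~\cite{ancona}, according to which the exponent of detecting cycles of length $k$ tends to $2$ as $k$ grows.
This consequence is conditional on that hypothesis, and none of the theorems of this report depends on it.

\end{document}
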